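# The Limits of Greedy Structure Learning for a Nonstationary Vector Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many edges a greedy BIC search must be able to insert at once to learn a Gaussian structural vector autoregression with stochastic trends. One is not enough. If the observed series are integrated and no two are cointegrated, single-edge search from the empty graph asymptotically returns no edge between distinct series. This contradicts a consistency claim of Malinsky and Spirtes [10].

For fully observed processes of order at most $p$ with $r\ge1$ trends, we find the smallest step size that guarantees, from every starting graph, an output that can generate the process. It is $r+1$ when the search uses between $p$ and $2p$ lags, and $2$ when it uses more. Under faithfulness these step sizes recover the true equivalence class. With one lag, $r+1$ is necessary even for faithful models and an empty starting graph.

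## 1 Introduction

Greedy search learns a causal graph by scoring small changes to a sparse candidate. Malinsky and Spirtes [10] proposed applying it to integrated and cointegrated time series. They deliberately leave the cointegration rank unrestricted so that edges can be scored one at a time, and they state that the resulting score is locally consistent and the resulting algorithm, SVAR-GFCI, consistent. We ask how local such a search can be. The difficulty is that a trending variable improves a regression with stationary residuals only when other regressors cancel its trend.

After some background and a small example, we show that single-edge search fails on a large class of models, and that no fixed number of edges per step repairs it at the true lag order. We then give the exact step size for fully observed models and arbitrary starting graphs. It has a sharp transition. Searching over $2p+1$ lags, although only $p$ occur in the true model, makes pairs of edges sufficient for any number of trends. Searching over $2p$ lags gains nothing in the worst case. All limits are taken for a fixed model as the sample size $T$ grows.

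## 2 Background

### 2.1 Structural VAR models and greedy search

Let $\mathbf X_t$ be the $k$ observed coordinates of a structural vector autoregression (SVAR)

$$\mathbf\Gamma_0\tilde{\mathbf X}_t=\mathbf\Gamma_1\tilde{\mathbf X}_{t-1}+\dots+\mathbf\Gamma_p\tilde{\mathbf X}_{t-p}+\boldsymbol\varepsilon_t. \tag{1}$$

Its nonzero coefficients define a dynamic DAG $\mathcal G$. The model is *fully observed* if $\tilde{\mathbf X}_t=\mathbf X_t$.

A search with $P$ lags uses the variables $X_{j,t-h}$, $0\le h\le P$. We call them *current* if $h=0$ and *lagged* otherwise. A candidate graph assigns parents to each current variable, with no contemporaneous cycle. Its score is the sum, over current variables $x$ with parent sets $N$, of

$$S(x\mid N)=-\tfrac T2\log\big(RSS(x\mid N)/T\big)-\lambda_T|N|, \tag{2}$$

where $RSS$ is the least squares residual sum of squares. We allow any penalty with $\lambda_T\to\infty$ and $\lambda_T=o(T)$. The choice $\lambda_T=\frac12\log T$ gives the BIC of [10, eq. (7)], since writing a candidate model in error-correction form does not change its maximized likelihood.

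A contemporaneous edge $x\to y$ is *covered* if $pa(y)=pa(x)\cup\{x\}$. Two graphs are *equivalent* if they are related by reversals of covered edges. In the fully observed case, a graph is *Markov* if some SVAR with independent errors and coefficients supported on its edges gives the true law of $\mathbf X_t$ conditional on the past. Equivalence preserves both the score and the Markov property.

**Definition 2.1.** The *$s$-search* has two phases.

1. A forward step takes any graph equivalent to the present one and gives one vertex at most $s$ new parents. The best such step is made as long as it raises the score.
2. Backward steps are chosen in the same way, but delete one edge.

The 1-search from the empty graph is greedy equivalence search [4] for dynamic DAGs. It is the first stage of SVAR-GFCI [9, 10], whose later stages add no adjacencies.

Earlier guarantees for single-edge search rest on local consistency [4] and on the composition property of conditional independence [5]. A time series version of the backward phase is studied in [2]. That stepwise selection can miss jointly significant regressors is folklore.

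With unit roots, the closest work is by Huang, Ing and Tsay [6]. They show that orthogonal greedy selection can overlook a lag of an integrated response. They obtain consistency with stationary exogenous predictors by including the response's lags in advance, and they anticipate trouble with many cointegrated predictors but leave that case open (their Remark 3.4). Penalized regression with cointegrated predictors is treated in [3, 8]. Surplus lags were used by Toda and Yamamoto [14] to obtain standard limits for Wald tests; here they serve to remove local optima.

### 2.2 Stochastic trends

Consider $n\ge2$ independent random walks that drive one further series:

$$X_{j,t}=X_{j,t-1}+\varepsilon_{j,t},\qquad Y_t=\sum_{j=1}^n b_jX_{j,t-1}+\varepsilon_{Y,t},\qquad b_j\neq0. \tag{3}$$

The best single regressor for $Y_t$ is the non-parent $Y_{t-1}$, because no other leaves a stationary residual. Once it is included, adding one true parent raises the log-likelihood by only $O_p(1)$, which does not cover the penalty.

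To make this precise, let $\mathbf\Omega$ be the long-run covariance matrix of $\Delta\mathbf X_t$. The number of trends is $r=\operatorname{rank}\mathbf\Omega$. A combination $\sum_h\mathbf c_h'\mathbf X_{t-h}$ is *stationary* if $\sum_h\mathbf c_h\in\ker\mathbf\Omega$. On stationary combinations, the limiting covariance is an inner product $\langle\cdot,\cdot\rangle$.

Let $\mathcal S(N)$ be the space of stationary combinations in the span of $N$. Borrowing a term from [1], we call $N$ *balanced* for $x$ if $x$ minus some combination of $N$ is stationary. Among such residuals let $e(x\mid N)$ have the least norm. It is the only one orthogonal to $\mathcal S(N)$.

For the I(1) models specified below, three rules decide comparisons between parent sets of a vertex, with probability tending to one (Lemma 1 in the supplement).

- **R1.** A balanced set beats an unbalanced one.
- **R2.** Of two balanced sets, the one with smaller $\|e\|$ wins. If they have the same $e$, the smaller set wins.
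- **R3.** Enlarging an unbalanced set lowers the score if the span grows only by stationary combinations.

## 3 The step size of greedy search

We use the assumptions of [10].

- **A1.** The process follows (1) from fixed initial values. The errors are mutually and serially independent, centered Gaussian, with constant positive variances. $\mathbf\Gamma_0$ has unit diagonal and is triangular in some ordering.
- **A2.** The process is at most I(1): $(1-z)(\mathbf\Gamma_0-\sum_{h\ge1}\mathbf\Gamma_hz^h)^{-1}$ has no pole in $|z|\le1$.
- **A3.** The law of $(\tilde{\mathbf X}_t,\dots,\tilde{\mathbf X}_{t-p})$ is faithful to $\mathcal G$.

Since the initial values are constants, A3 can only be required after the first few periods. Where we verify it, we do so for every $t\ge4$. All proofs are in the supplement.

### 3.1 Lower bounds for local search

**Proposition 1.** *Assume A1 and A2, with latent processes allowed, and let $k\ge2$, $P\ge1$. Suppose every $2\times2$ principal submatrix of $\mathbf\Omega$ is nonsingular. With probability tending to one, the 1-search from the empty graph returns no edge between distinct series.*

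The hypothesis says that the series have nonzero, pairwise non-proportional loadings on the trends. It allows any number of cointegrating relations among three or more series.

Model (3) satisfies this hypothesis. It also satisfies A3 for all but countably many values of $\operatorname{Var}\varepsilon_{Y,t}$ (Lemma 2). Yet the score rejects the true edge $X_{1,t-1}\to Y_t$ given $Y_{t-1}$, and the search loses every edge into $Y_t$ from another series. So Propositions 1 and 2 of [10] do not hold as stated.

The implementation rule in [10] can also be read as always regressing $\Delta X_{i,t}$, with a contemporaneous parent contributing both $\Delta X_{j,t}$ and $X_{j,t-1}$. Model (3) with $P=1$ is a counterexample on that reading too. Its current differences are mutually orthogonal, so by Lemma 1 no edge between distinct series gains more than $O_p(1)$.

Larger steps of a fixed size do not suffice either. Consider

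$$\begin{aligned}X_{j,t}&=X_{j,t-1}+\varepsilon_{j,t}\qquad(j=1,\dots,r),\\ M_t&=M_{t-1}-\gamma Z_{t-1}+\varepsilon_{M,t},\\ Z_t&=cM_{t-1}+\textstyle\sum_jb_jX_{j,t-1}+\varepsilon_{Z,t},\end{aligned} \tag{4}$$

with $b_j\ne0$ and $0<c\gamma<1$. The stock $M$ adjusts so as to keep $Z$ stationary. Kennaway [11] uses integral controllers of this kind to argue against faithfulness. Here faithfulness holds, and the search fails regardless.

**Proposition 2.** *Let $r\ge1$. Model (4) satisfies A1 and A2, has $r$ trends, and satisfies A3 for almost all $(b,c,\gamma)$ and error variances. If $P=1$ and $s\le r$, then with probability tending to one the $s$-search from the empty graph misses all $r+1$ parents of $Z_t$.*

Reorganizing the comparisons does not avoid the problem. A *BIC test* reports the sign of $S(x\mid N\cup\{v\})-S(x\mid N)$, and its *size* is $|N|+2$. For a set $J$ of $n$ out of $k-1$ independent random walks, let $Y$ depend on the walks in $J$ as in (3).

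**Proposition 3.** *Let $P=1$ and $d\ge n$. Suppose a deterministic procedure sees the data only through at most $\nu$ adaptively chosen BIC tests of size at most $d$. If it is consistent for every $J$, then*

$$\nu\ \ge\ \Big[\tbinom{k-1}{n}-1\Big]\Big/\tbinom dn.$$

If the walks were stable autoregressions, $k-1$ marginal tests would find $J$.

### 3.2 Consistency with larger steps

Call a search *sound* for a model if, from every starting graph, its output is Markov with probability tending to one.

**Proposition 4.** *Assume A1 and A2 for a fully observed model with $r$ trends, and let $P\ge p$. Suppose that either*

1. *$s\ge r+1$, or*
2. *$s\ge2$ and $P\ge2p+1$.*

*Then the $s$-search is sound. If A3 also holds, its output is equivalent to $\mathcal G$ with probability tending to one.*

The second condition requires no knowledge of $r$, no unit root test and no estimate of a cointegrating vector. Each vertex has $O(k^2P^2)$ candidate insertions, against $O((kP)^{r+1})$ under the first condition.

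The idea is that a pair of edges can insert a difference. If the residual is orthogonal to all differences but still omits an error-correction term, its coefficients at lag $p+1$ must form a cointegrating vector. The search then already holds parents that would improve the fit, a contradiction.

Neither condition can be weakened.

**Proposition 5.** *Let $r\ge1$ and $P\ge p\ge1$, and suppose neither condition of Proposition 4 holds. Then the $s$-search is not sound for some fully observed model satisfying A1 and A2, with $r+3$ series, $r$ trends and order at most $p$.*

Thus, for $r\ge1$, the least step size that is sound for all such models is

$$s^*=\begin{cases}r+1,&p\le P\le2p,\\ 2,&P\ge2p+1.\end{cases}$$

Proposition 5 concerns soundness, which does not involve faithfulness. Unlike Proposition 2, it uses a nonempty starting graph, and we do not claim that its models satisfy A3.

## 4 Conclusion

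Stochastic trends impose a minimum step size on greedy search. For fully observed Gaussian models, the worst-case minimum grows with the number of trends until the search uses more than twice the true lag order, and then falls to two. These are limits on local search rather than on identification: a complete starting graph is Markov, at the price of regressing on every variable.

Two questions remain. One is whether fewer surplus lags suffice for almost all parameter values. The other is whether Proposition 4 has an analogue with latent processes.

## Supplementary material

### A Score comparisons

We use the following standard limits, valid under A1 and A2 [7, 12, 13]. Let $f,g$ be stationary combinations, and let $\mathbf w$ be a vector of combinations with no nontrivial stationary linear combination. Then

$$\sum_tf_tg_t=T\langle f,g\rangle+O_p(\sqrt T),\qquad \sum_t\mathbf w_tf_t=O_p(T),\qquad T^{-2}\sum_t\mathbf w_t\mathbf w_t'\Rightarrow\int_0^1\mathbf B\mathbf B'.$$

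Here $\mathbf B$ is a Brownian motion with nonsingular covariance, so the last limit is almost surely positive definite.

**Lemma 1.** *Let $x$ and the members of $N$ be linearly independent combinations. Take a basis $(\mathbf f,\mathbf w)$ of the span of $N$ in which $\mathbf f$ is a basis of $\mathcal S(N)$.*

*(a) If $N$ is balanced and $e=e(x\mid N)$, then $RSS(x\mid N)=\sum_te_t^2+O_p(1)$.*

*(b) Otherwise $RSS(x\mid N)=RSS(x\mid\mathbf w)+O_p(T)$, and $T^{-2}RSS(x\mid\mathbf w)$ has an almost surely positive weak limit.*

*Proof.* (a) Regressing $x$ or $e$ on $N$ gives the same residuals. Scale $\mathbf f$ by $T^{-1/2}$ and $\mathbf w$ by $T^{-1}$. Their Gram matrix converges weakly to a positive definite block diagonal matrix. Their cross products with $e$ are $O_p(1)$, since $e\perp\mathbf f$. So the explained sum of squares is $O_p(1)$.

(b) No nontrivial combination of $(x,\mathbf w)$ is stationary, so $T^{-2}$ times their Gram matrix has a positive definite limit. Partialling out $\mathbf f$ changes that Gram matrix by $O_p(T)$. Taking Schur complements gives both claims. ∎

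The likelihood term in (2) is therefore $-\frac T2\log\|e\|^2+o_p(T)$ for balanced sets and $-\frac T2\log T+O_p(T)$ for unbalanced ones. It changes by $O_p(1)$ between balanced sets with the same $e$, and between unbalanced sets with the same $\mathbf w$. This proves R1–R3. There are finitely many comparisons, so below we work on the event that all of them obey these rules.

### B Proofs for Section 3.1

**Proof of Proposition 1.** Suppose the present graph has only edges within series. It has no contemporaneous edge, so no other graph is equivalent to it. Consider inserting $X_{j,t-h}\to X_{i,t}$ with $j\ne i$.

If $X_{i,t}$ has no parents, the new set is unbalanced, because series $i$ and $j$ are not cointegrated. By R1, inserting $X_{i,t-1}$ is better.

If $X_{i,t}$ has parents, they are its own lags and form a balanced set. A stationary combination of these lags and $X_{j,t-h}$ must give $X_{j,t-h}$ coefficient zero. Hence $e$ is unchanged, and the score falls by R2.

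By induction, no edge between distinct series is ever inserted. ∎

**Lemma 2.** *For fixed values of its other parameters, model (3) with $n\ge1$ satisfies A3 for all but countably many $\sigma^2=\operatorname{Var}\varepsilon_{Y,t}$.*

*Proof.* Changing signs of the walks, assume $b_j>0$. Let $A,B$ be d-connected given $C$, all at times $t-1$ and $t$. Let $\kappa(\cdot,\cdot)$ denote covariance given the $X$-variables in $C$, computed with $\sigma^2=0$.

Conditional covariances along a random walk are nonnegative. They are positive when no conditioned time lies weakly between the two times. In particular $\kappa\ge0$. For large $\sigma^2$, a Neumann expansion gives

$$\operatorname{Cov}(A,B\mid C)=\sum_{l\ge0}(-\sigma^{-2})^l\sum_{y_1,\dots,y_l}\kappa(A,y_1)\kappa(y_1,y_2)\cdots\kappa(y_l,B),$$

where the $y_i$ range over the $Y$-variables in $C$.

Each $X$-vertex has one parent and each $Y$-vertex has no children. So a d-connecting path consists of unconditioned stretches of single walks, joined at $Y$-vertices in $C$. It contributes a positive product to one inner sum. The covariance is thus a nonzero rational function of $\sigma^2$. There are only countably many choices of $(t,A,B,C)$. ∎

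**Proof of Proposition 2.** Put $y=cM+\sum_jb_jX_j$. The pair $(y,Z)$ is autoregressive with characteristic polynomial $\lambda^2-\lambda+c\gamma$, which is stable. Hence A2 holds with $r$ trends, and $y,Z$ span the cointegrating relations. No $r$ of the series $X_1,\dots,X_r,M$ are cointegrated.

*Failure of the search.* We show that the forward phase maintains two properties:

(i) $pa(Z_t)\subseteq\{Z_{t-1}\}$;

(ii) every current child of $Z_t$ has a balanced parent set.

First consider covered reversals. An edge $Z_t\to V$ is not covered, since $V$ is nonstationary and would then have only stationary parents, contrary to (ii). Suppose $V'\to V$ is covered and $Z_t$ is a parent of one endpoint, hence of both. By (ii), $pa(V')$ is balanced for $V'$ and $pa(V')\cup\{V'\}$ is balanced for $V$. So $pa(V')$ is balanced for both, and the reversal preserves (ii).

Next consider an insertion at $V\ne Z_t$. Balanced sets stay balanced. If the insertion includes $Z_t$ and leaves the set unbalanced, omitting $Z_t$ is better by R3, so this insertion is not made.

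Finally consider an insertion at $Z_t$, producing a parent set $N$. It involves at most $r$ nonstationary series, so

$$\mathcal S(N)\subseteq\operatorname{span}\{Z_{t-1},\Delta M_t,\Delta X_{1,t},\dots,\Delta X_{r,t}\}=\operatorname{span}\{Z_{t-1},\varepsilon_{M,t},\varepsilon_{1,t},\dots,\varepsilon_{r,t}\}.$$

The residual $e(Z_t\mid Z_{t-1})$ is orthogonal to this space. So $e(Z_t\mid N)$ either equals it or has larger norm. By R2, $N$ loses to $\{Z_{t-1}\}$ if $|N|\ge2$, and loses to the empty set if it is a single nonstationary variable. Thus (i) persists. The backward phase adds no adjacency, so all true parents of $Z_t$ are missed.

*Faithfulness.* Fix $t\ge4$. Write $x_j,m,z$ for the variables at time $t-1$, and use primes for time $t$. Each conditional covariance is rational in the parameters and is defined for all real $b,c,\gamma$. It suffices to show that it is not identically zero when the pair is d-connected given $C$.

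An endpoint $x_j'$ can be replaced by $x_j$: d-connection forces $x_j\notin C$, and the covariance is unchanged. This leaves a positive variance or another d-connected pair. So assume both endpoints lie in $\{x_1,\dots,x_r,m,z,m',z'\}$.

At $\gamma=0$ the model is (3) with $r+1$ walks, so Lemma 2 covers the following cases:

- $(x_j,z)$, $(x_j,z')$, $(m,z)$, $(m,z')$ and $(m,m')$, for every $C$;
- $(z,z')$ when some parent of $z'$ is outside $C$, which any d-connection to $z'$ requires;
- $(m',z')$ when $m\notin C$;
- $(x_i,x_j)$ when $C$ contains $z$ or $z'$.

If $m'$ is an endpoint and $m\in C$, d-connection forces $z\notin C$. Then $\operatorname{Cov}(m',B\mid C)=-\gamma\operatorname{Cov}(z,B\mid C)$, which reduces to a variance or a case above. For $(z,m')$, setting $b=0$ and $c=0$ gives $-\gamma\operatorname{Var}z$.

For the remaining cases take $c=0$ and unit variances. The contributions of the walks to $m$ and $m'$ are $-\gamma\sum_jb_j\sum_{l\le t-3}X_{j,l}$ and $-\gamma\sum_jb_j\sum_{l\le t-2}X_{j,l}$. Hence

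$$\operatorname{Cov}\big(x_j,(m,m')\big)=-\gamma b_j(q,q'),\qquad q=\tbinom{t-2}2,\quad q'=\tbinom{t-1}2.$$

Conditioning on $x_j'$ multiplies these covariances by $1/t$.

To first order in $b$, $\operatorname{Cov}(x_j,B\mid C)$ is found by residualizing $B$ with the regression coefficients that hold at $b=0$. At $b=0$, conditioning on $z$ replaces $m'$ by $m'+\gamma z$, and conditioning on $z'$ has no effect. The coefficient of $m$ on $m'$, or on $m'+\gamma z$, is $(t-1)/t+O(\gamma^2)$. Up to the factor $1/t$, the coefficient of $-\gamma b_j$ is therefore:

| Case | $z\notin C$ | $z\in C$ |
|---|---|---|
| $B=m'$, $m\notin C$ | $q'$ | $q$ |
| $B=m$, $m'\notin C$ | $q$ | $q$ |
| $B=m$, $m'\in C$ | $q-\frac{t-1}tq'=-\frac{(t-2)(t+1)}{2t}$ | $q/t$ |

All entries are nonzero.

Last, suppose $(x_i,x_j)$ is d-connected with $z,z'\notin C$. Then $C_M=C\cap\{m,m'\}$ is nonempty. Given the $X$-variables in $C$, the two endpoints are independent, and their covariance vectors with $C_M$ are nonzero and parallel. Conditioning further on $C_M$ makes them dependent. ∎

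**Proof of Proposition 3.** Say that a test *covers* $J$ if every walk in $J$ appears in it. In a test that does not cover $J$, the series that appear are not cointegrated. Their stationary combinations are spanned by current differences, which are mutually orthogonal. With probability tending to one, the outcome is given by the first of these cases that applies.

1. If $N$ contains the lag of $x$, both residuals equal $\Delta x$, and $v$ is rejected by R2.
2. If $v$ is the lag of $x$, it is accepted by R1.
3. If the series of $v$ already appears in $N$, then $v$ is rejected by R3.
4. Otherwise $v$ is accepted.

To see the last case, note that the two values of $T^{-2}RSS$ converge jointly to the residual sums of squares of nested Brownian regressions. Given the regressor paths, the added coefficient is a nondegenerate Gaussian. So the likelihood gain divided by $T$ has an almost surely positive limit.

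These answers do not depend on $J$. Run the procedure on them. Its tests cover at most $\nu\binom dn$ sets. Every uncovered $J$ yields the same output with probability tending to one, so consistency allows at most one uncovered set. ∎

### C Proof of Proposition 4

Write the reduced form as $\mathbf X_t=\sum_{h=1}^p\mathbf A_h\mathbf X_{t-h}+\mathbf u_t$, with $\mathbf\Sigma=\operatorname{Var}\mathbf u_t$ and $\mathbf\Pi=\sum_h\mathbf A_h-\mathbf I$. By Granger's representation theorem [7, Theorem 4.2], $\ker\mathbf\Omega$ is the row space of $\mathbf\Pi$.

**Lemma 3.** *If all parent sets of $\mathcal H$ are balanced, with residuals $e_i$, then $\prod_i\|e_i\|^2\ge\det\mathbf\Sigma$. A graph is Markov if and only if its parent sets are balanced and equality holds. This happens exactly when the $e_i$ are mutually orthogonal linear functions of $\mathbf u_t$.*

*Proof.* Substituting the reduced form gives $\mathbf e=\mathbf K\mathbf u_t+\mathbf g$. Here $\det\mathbf K=1$ by acyclicity, and $\mathbf g$ consists of stationary combinations of lagged variables. Hadamard's inequality gives

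$$\prod_i\|e_i\|^2\ge\det(\mathbf K\mathbf\Sigma\mathbf K'+\operatorname{Var}\mathbf g)\ge\det\mathbf\Sigma.$$

Equality holds exactly when $\mathbf g=0$ and the $e_i$ are orthogonal, and then $\mathcal H$ is Markov. Conversely, the errors of an SVAR on a Markov graph are stationary residuals that attain the bound. They must therefore be the minimizers $e_i$. ∎

**The forward phase.** Let $\mathcal H$ be the graph at which it stops. All parent sets are balanced, since otherwise inserting the vertex's own lag would help by R1.

Fix a topological order. Let $Q_i$ consist of all lagged variables and the current variables preceding $X_{i,t}$. By R2,

$$e_i\perp\mathcal S\big(pa(X_{i,t})\cup N\big)\quad\text{for all }N\subseteq Q_i\text{ with }|N|\le s. \tag{5}$$

It suffices to show that $e_i\perp\mathcal S(Q_i)$. Then $\|g_i\|^2=\langle e_i,g_i\rangle=0$, and $e_i$ is orthogonal to each earlier $e_j$, so $\mathcal H$ is Markov by Lemma 3.

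*Case $s\ge r+1$.* The space $\mathcal S(Q_i)$ is the kernel of a matrix of rank at most $r$ with columns indexed by $Q_i$. Expressing each column in a column basis shows that this kernel is spanned by vectors with at most $r+1$ nonzero entries. Now apply (5).

*Case $s\ge2$ and $P\ge2p+1$.* By (5), $e=e_i$ is orthogonal to every difference $\Delta X_{j,t-h}$ whose two terms lie in $Q_i$. These differences and the entries of $\mathbf\Pi\mathbf X_{t-1}$ span $\mathcal S(Q_i)$. So we must show that the vector

$$\boldsymbol\omega=\langle e,\mathbf\Pi\mathbf X_{t-1}\rangle$$

vanishes.

For $1\le h\le p+1$, the innovation $\mathbf u_{t-h}$ involves only lags between $1$ and $2p+1\le P$. It equals $-\mathbf\Pi\mathbf X_{t-1}$ plus lagged differences, so $\langle e,\mathbf u_{t-h}\rangle=-\boldsymbol\omega$.

Substituting the reduced form successively for $\mathbf X_t,\dots,\mathbf X_{t-p-1}$ gives

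$$e=\sum_{h=0}^{p+1}\mathbf a_h'\mathbf u_{t-h}+(\text{a stationary combination of lags}\ge p+2).$$

Taking inner products with $\mathbf u_{t-h}$ shows that $\mathbf a_1=\dots=\mathbf a_{p+1}=\mathbf a$, where $\mathbf a=-\mathbf\Sigma^{-1}\boldsymbol\omega$.

Since $\mathbf u_t$ does not involve lag $p+1$, the part of $e$ at that lag is

$$\mathbf a'\Big(\mathbf I-\sum_{h=1}^p\mathbf A_h\Big)\mathbf X_{t-p-1}=-\mathbf a'\mathbf\Pi\mathbf X_{t-p-1}.$$

This combination is stationary. It involves only parents of $X_{i,t}$, because every lagged variable in $e$ is a parent. Hence it is orthogonal to $e$. As $\mathbf X_{t-1}-\mathbf X_{t-p-1}$ is a sum of lagged differences,

$$0=\langle e,\mathbf a'\mathbf\Pi\mathbf X_{t-p-1}\rangle=\mathbf a'\boldsymbol\omega=-\boldsymbol\omega'\mathbf\Sigma^{-1}\boldsymbol\omega.$$

Therefore $\boldsymbol\omega=0$.

**The backward phase.** By Lemma 3, R1 and R2, a deletion from a Markov graph raises the score exactly when the result is Markov. This proves soundness. It also shows that no graph equivalent to the output, which we now call $\mathcal H$, admits a Markov deletion.

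Assume A3. We use Chickering's theorem [4, Theorem 4]. If every d-separation of a DAG $\mathcal H^+$ holds in a DAG $\mathcal G^+$, then edge additions and covered reversals transform $\mathcal G^+$ into $\mathcal H^+$, and every intermediate DAG has all d-separations of $\mathcal H^+$.

Let $L$ be the set of lagged variables. Form $\mathcal G^+$ and $\mathcal H^+$ from $\mathcal G$ and $\mathcal H$ as follows. Keep the edges into current vertices, put a fixed complete DAG on $L$, and add two nonadjacent sources $d_1,d_2$ that point to all of $L$.

We first check the hypothesis of the theorem. Define $Q_i$ from a topological order of $\mathcal H$, and let $v\in Q_i$ be a non-parent of $x=X_{i,t}$ in $\mathcal H$. The regression of $x$ on $Q_i$ has coefficient zero on $v$ and on all lags beyond $p$. If $v$ has lag at most $p$, A3 therefore separates $x$ from $v$ in $\mathcal G$, given the other members of $Q_i$ of lag at most $p$. If $v$ has a larger lag, it has no current child in $\mathcal G$.

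A path from $x$ in $\mathcal G^+$ that enters $L$ does so at a non-collider or an endpoint. In both cases it follows that $x$ and $v$ are separated in $\mathcal G^+$ by all other predecessors of $x$, including $d_1,d_2$. The same holds for $v=d_1,d_2$.

By the intersection property of d-separation, $\mathcal G^+$ satisfies the ordered local Markov statements of $\mathcal H^+$. These imply all d-separations of $\mathcal H^+$ [15].

In every intermediate DAG, $d_1$ and $d_2$ are marginally separated and adjacent to each $\ell\in L$, so $d_1\to\ell$. Also $L$ separates $d_1$ and $d_2$ from the current vertices. This excludes edges from current vertices into $L$, and edges between current vertices and $d_1,d_2$.

The transformation thus restricts to insertions and covered contemporaneous reversals leading from $\mathcal G$ to $\mathcal H$ through Markov graphs. If it contained an insertion, undoing the last one would be a Markov deletion from a graph equivalent to $\mathcal H$. So it contains none, and $\mathcal H$ is equivalent to $\mathcal G$. ∎

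### D Proof of Proposition 5

First suppose $p\le P\le2p$ and $s\le r$. We construct a residual that is orthogonal to every lagged difference but omits an error-correction term.

**Step 1: a feedback loop in reversed time.** Let $\boldsymbol\xi_t=(y_t,W_t)'$ be the stationary solution of

$$y_t=y_{t+1}-\gamma W_{t+1}+\epsilon_t,\qquad W_t=y_{t+p}+\epsilon_t'. \tag{6}$$

The errors are independent standard Gaussians, and those at time $t$ are independent of $\boldsymbol\xi_{t+1},\boldsymbol\xi_{t+2},\dots$. The characteristic polynomial is $1-z+\gamma z^{p+1}$. For small $\gamma>0$ its only zero in $|z|\le2$ is real and exceeds $1$, so this solution exists.

A Markov property of order $p$ is invariant under time reversal, and the Yule–Walker autoregression of a nonsingular stationary process is stable [16]. Hence $\boldsymbol\xi$ is also a stable forward VAR,

$$\boldsymbol\xi_t=\sum_{j=1}^p\mathbf F_j\boldsymbol\xi_{t-j}+\boldsymbol\eta_t,$$

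with nonsingular innovations.

**Step 2: the omitted term.** Let $g$ be the residual of $y_{t-1}$ on $\{\Delta y_{t-h}:1\le h<p\}$ and $\{W_{t-h}:1\le h\le P\}$. Then

$$g=\sum_{j=1}^pc_jy_{t-j}+(\text{lags of }W),\qquad\sum_jc_j=1,\qquad v:=\|g\|^2>0.$$

For $p<h\le P$ we have $W_{t-h}=y_{t-(h-p)}+\epsilon'_{t-h}$, and $h-p\le p$ because $P\le2p$. So $g$ is a function of $\boldsymbol\xi_{t-1},\dots,\boldsymbol\xi_{t-p}$ and the errors $\epsilon'$. It is therefore orthogonal to

$$\epsilon_{t-h}=-\Delta y_{t-h+1}+\gamma W_{t-h+1}\qquad(p<h\le P).$$

Thus $g\perp\Delta y_{t-h}$ for all $1\le h<P$, and

$$\langle g,y_{t-h}\rangle=v,\qquad\langle g,W_{t-h}\rangle=0\qquad(1\le h\le P). \tag{7}$$

By (6) and (7), we also have $\langle g,W_{t-P-1}\rangle=v$.

**Step 3: the target series.** Define

$$Z_t=\sum_{j=1}^pc_jy_{t-j}+\sum_{j=1}^pf_jW_{t-j}+\boldsymbol\theta'\boldsymbol\eta_t+\zeta_t,$$

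with $\zeta$ an independent standard Gaussian white noise. We choose $\boldsymbol\theta$ and the $f_j$ so that $g\perp Z_{t-h}$ for $1\le h\le P$.

For $h\le P-p$, (7) gives

$$\langle g,Z_{t-h}\rangle=v+\boldsymbol\theta'\Big(\mathbf I-\sum_j\mathbf F_j\Big)(v,0)'.$$

The matrix is invertible by stability, so a single $\boldsymbol\theta$ makes all of these vanish.

The remaining values are $h=P+1-j$ with $1\le j\le p$. The equation $\langle g,Z_{t-h}\rangle=0$ has coefficient $v$ on $f_j$ and coefficient zero on $f_1,\dots,f_{j-1}$. This triangular system determines $f_p,\dots,f_1$.

**Step 4: the trends.** Let $X_1,\dots,X_r$ be independent Gaussian random walks, independent of everything above, and put $X_0=y-\sum_{j\ge1}X_j$. The forward equations for $(X_0,\dots,X_r,W,Z)$ form a VAR of order at most $p$ with nonsingular Gaussian innovations.

A Cholesky factorization turns it into an SVAR. Started from fixed initial values, this satisfies A1 and A2, has $r$ trends, and has the limiting covariances computed above. No $r$ of $X_0,\dots,X_r$ are cointegrated.

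**Step 5: the starting graph.** In $\mathcal H$, let the parents of $Z_t$ be all $P$ lags of $W$ and $Z$. Order the other current variables after $Z_t$, and give each of them all lagged and all earlier current variables as parents.

The graph $\mathcal H$ is not Markov. Indeed $Z_t$ has no current parent, while its conditional mean given the past involves the $X_j$, since $\sum_jc_j=1$.

The other current vertices have lagged $X$-parents and $Z_t$ has none, so no edge at $Z_t$ is ever covered. In every equivalent graph, the only possible insertions are therefore lagged $X$-parents of $Z_t$. Inserting at most $r$ of them adds only lagged differences to $\mathcal S(pa(Z_t))$.

The combination

$$e=g+\boldsymbol\theta'\boldsymbol\eta_t+\zeta_t$$

equals $Z_t$ minus lags of $W$. By Steps 2–4, it is orthogonal to all $P$ lags of $W$ and $Z$, and to every $\Delta X_{j,t-h}$ with $1\le h<P$. So it is the residual both before and after any such insertion.

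By R2 the forward phase stops at once. Deletions and covered reversals cannot make a non-Markov graph Markov, so the search is not sound.

The only remaining case is $s=1$ and $P>2p$. Take the model constructed for $P=p$, and define $\mathcal H$ as in Step 5 with the larger $P$. It is not Markov, for the same reason. A single lagged $X$-parent adds no stationary combination, so the forward phase again stops at once. ∎
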